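\documentclass{article}
\usepackage{amssymb,amsmath}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof:]{\begin{trivlist}
\item[\hskip\labelsep{\bfseries #1}]}{\end{trivlist}}
\newcommand{\qed}{\hfill$\blacksquare$}
\def\R{{\bf R}}
\def\T{{\rm T}}
\def\diag{{\rm diag}}

\title{Constrained LQR Design Using a Path-Following Method with Momentum
for Convex Quadratic Programming with Box Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Actuator limits turn finite-horizon LQR design into a convex quadratic program in $n$ variables with box constraints. Yang's arc-search algorithm and its successors solve this program in $O(\sqrt n\log(1/\epsilon))$ iterations. We give a deterministic path-following algorithm for which the factor $\sqrt n$ is replaced by
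\[
\min_{0<\delta\le1}\Big\{\sqrt{s(\delta)}+(n/\delta)^{1/3}\Big\},
\]
where $s(\delta)$ counts the constraints whose optimal slack and normalized multiplier add up to less than $\delta$. This factor is always $O(\sqrt n)$. It is $O(n^{2/5})$ when $s(\delta)=O(\delta n)$, and it is $O(n^{1/3})$ when all but $O(n^{2/3})$ constraints have a fixed margin. No condition number enters the bound, the algorithm needs no knowledge of $\delta$ or $s(\delta)$, and an iteration factors one matrix of the form Hessian plus diagonal. The method follows the central path of a relaxed problem and updates the relaxation with a momentum term.
\end{abstract}

\section{Introduction}

A linear quadratic regulator (LQR) that must respect actuator limits is computed by quadratic programming, and model predictive control repeats this computation at every sampling instant \cite{rwr98}. After the states are eliminated, the problem reads
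\begin{equation}
(QP)\qquad \min\ \tfrac12x^{\T}Hx+c^{\T}x\quad\mbox{subject to}\quad -e\le x\le e,
\label{QP}
\end{equation}
where $x\in\R^n$ and $e$ is the vector of ones. Yang \cite{yang13} wrote down an explicit interior point of (\ref{QP}) and proved that an arc-search method started there needs $O(\sqrt n\log(1/\epsilon))$ iterations, the classical order for convex quadratic programming \cite{ma89}.

Later methods for (\ref{QP}) have the same order. Wu and Braatz \cite{wb23} and Wu, Che, Braatz and Drgo\v na \cite{wcbd25} give explicit iteration counts, and \cite{wb25} makes the iterations cheaper. For linear programming, the total cost has been brought down to that of matrix multiplication \cite{cls21,jkz26}. The method of \cite{jkz26} has logarithmically many outer iterations, but each solves a nonlinear equation by a long sequence of coordinate steps. Our measure of complexity is that of \cite{yang13}, namely the number of Newton systems.

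In this measure, bounds below $\sqrt n$ are known for special matrices or at low accuracy. Up to logarithmic factors, Lee and Sidford \cite{ls19} replace $n$ by the rank of the constraint matrix of a linear program, and Vladu \cite{vladu25} obtains $n^{1/3}$ for quadratic programs with M-matrices. M\k{a}dry \cite{madry13} and Kathuria, Liu and Sidford \cite{kls20} go below the square root for flows with unit capacities. For $\ell_\infty$ regression, relative accuracy $\delta$ is reached with about $n^{1/3}\delta^{-2/3}$ linear systems \cite{ev19,cjj20}. Strict complementarity is known to speed up the last iterations of an interior-point method \cite{ya93}, but that analysis keeps the factor $\sqrt n$ for the iterations that precede them.

In this paper we show that a complementarity margin shortens the entire run, for every positive semidefinite $H$, even when many constraints do not have the margin. Let $M$ be an upper bound on the optimal multipliers; such a bound is available from the data. Let $s(\delta)$ be the number of constraints for which the optimal slack, plus the optimal multiplier divided by $M$, is less than $\delta$. Theorem \ref{final} states that a feasible primal-dual point with duality gap at most $\epsilon$ is found in
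\begin{equation}
O\Big(\big(\sqrt{s(\delta)}+(n/\delta)^{1/3}\big)L\Big),\qquad
L=\log\Big(2n\Big(1+\frac{\|c\|}{M}\Big)\Big(1+\frac M\epsilon\Big)\Big),
\label{bound}
\end{equation}
iterations, simultaneously for all $\delta\in(0,1]$. The choice $\delta=1$ gives the bound of \cite{yang13}. The factor in front of $L$ is $o(\sqrt n)$ as soon as $s(\delta)=o(n)$ for some $\delta$ with $\delta\sqrt n\to\infty$. If a fixed fraction of the constraints is degenerate at the scale $n^{-1/2}$, then (\ref{bound}) has the classical order, and we claim no gain.

Several ingredients come from earlier work. The central path is parametrized by the Chen--Harker--Kanzow--Smale function \cite{ch93,kanzow96}. The Newton matrix belongs to a smoother equation than the one being solved, as in Jacobian smoothing \cite{cqs98}. The constraints are shifted as in modified barrier and proximal interior-point methods \cite{polyak92,pg19}, and the shift carries a heavy-ball momentum \cite{polyak64}. A related gain from predicting the solution of the next proximal subproblem appears in recent methods for smooth variational inequalities \cite{zwz26,zcp26}. The idea of perturbing the problem along the way, and paying for this with the boundedness of the solution, is taken from the flow algorithms cited above. What is new is the update rule and the energy argument, which make the two terms of (\ref{bound}) additive and keep the dependence on $\epsilon$ logarithmic.

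Section 2 fixes the notation, and Section 3 states the control problem and its optimality conditions. Section 4 defines the relaxed central path. Section 5 presents the algorithm and analyzes one iteration, and Section 6 counts the iterations. Section 7 supplies the stopping test, the initial point and the parameter, and proves (\ref{bound}). Section 8 evaluates the bound on examples, and Section 9 concludes. The longer calculations are in Appendix A.

\section{Notation and Technical Lemmas}

Products, quotients, powers, absolute values, maxima and inequalities of vectors are taken componentwise. A scalar added to a vector is added to each component, and inner products are written $y^{\T}\lambda$. We put $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$. The $\ell_q$ norm is $\|\cdot\|_q$, and $\|\cdot\|=\|\cdot\|_2$. Arithmetic is exact.

The algorithm uses one small absolute constant $\theta>0$. The letter $C$ denotes absolute constants that depend neither on $\theta$ nor on the data, and may change from line to line. All statements assume that $\theta$ is sufficiently small.

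For $t\in\R$ and $\mu>0$ define
\begin{equation}
\begin{aligned}
\zeta(t,\mu)&=\sqrt{t^2+4\mu}, & a(t,\mu)&=\tfrac12\big(\zeta(t,\mu)-|t|\big),\\
f(t,\mu)&=a(\max\{|t|,1\},\mu),\qquad & \psi(t,\mu)&=(1-|t|)_+/(1+\mu).
\end{aligned}
\label{functions}
\end{equation}
The two numbers $(\zeta\pm t)/2$ are $a$ and $a+|t|$ in some order, and their product is $\mu$.

\begin{lemma}\label{basic}
The functions (\ref{functions}) have the following properties.
\begin{itemize}
\item[(i)] $0<f\le a\le\sqrt\mu$, $f\le\mu$, $\mu/\zeta\le a$, $|t|a\le\mu$, and $|t|f+f^2\le\mu$.
\item[(ii)] $\mu\psi/4\le a-f\le1/2$ and $0\le\mu\,\partial_\mu(a-f)\le2a\psi$.
\item[(iii)] Let $|t'-t|\le\sigma\zeta(t,\mu)$ with $\sigma\le1/2$. Replacing $t$ by $t'$ multiplies $a$ and $f$ by factors in $[1-\sigma,(1-\sigma)^{-1}]$, and
\[
0\le\zeta(t',\mu)-\zeta(t,\mu)-\frac{t(t'-t)}{\zeta(t,\mu)}\le16\sigma^2a(t,\mu).
\]
\item[(iv)] For $0\le\eta<1$, replacing $\mu$ by $(1-\eta)\mu$ multiplies $a$ and $f$ by factors in $[1-\eta,1]$.
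\end{itemize}
\end{lemma}
\begin{proof} See Appendix A. \end{proof}

\begin{lemma}\label{three}
If $u\ge0$, then $\|u\|_3^2\le1+\sum_j\min\{u_j^2,u_j^3\}$.
\end{lemma}
\begin{proof}
We may assume $\|u\|_3>1$. Then $\min\{u_j^2,u_j^3\}\ge u_j^3/\|u\|_3$, and we sum over $j$. \qed
\end{proof}

\section{Constrained LQR and Convex QP with Box Constraints}

Consider the system ${\bf x}_{k+1}=A{\bf x}_k+B{\bf u}_k$ with given ${\bf x}_0$ and inputs ${\bf u}_k\in[-1,1]^m$. For positive definite $P$, $Q$ and $R$, the constrained LQR problem is
\begin{equation}
J^*=\min\ \tfrac12{\bf x}_N^{\T}P{\bf x}_N+\tfrac12\sum_{k=0}^{N-1}
\big({\bf x}_k^{\T}Q{\bf x}_k+{\bf u}_k^{\T}R{\bf u}_k\big).
\label{lqr}
\end{equation}
The states are affine functions of $x=({\bf u}_0,\ldots,{\bf u}_{N-1})$. Up to a constant, (\ref{lqr}) is therefore the problem (\ref{QP}) with $n=Nm$ and $H$ positive definite; formulas for $H$ and $c$ are in \cite[Section 3]{yang13}. From now on $H$ is any symmetric positive semidefinite matrix.

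The KKT conditions of (\ref{QP}) consist of the linear equations
\begin{equation}
y=e-x,\qquad z=e+x,\qquad Hx+c+\lambda-\gamma=0,
\label{linear}
\end{equation}
the inequalities $(y,z,\lambda,\gamma)\ge0$, and the vanishing of the duality gap $y^{\T}\lambda+z^{\T}\gamma$. A point is {\it feasible} if it satisfies the equations and the inequalities. The gap of a feasible point bounds its objective error. The difference of two solutions of (\ref{linear}) satisfies
\begin{equation}
\Delta y^{\T}\Delta\lambda+\Delta z^{\T}\Delta\gamma=\Delta x^{\T}H\Delta x\ge0.
\label{mono}
\end{equation}

Fix any KKT point $(x^*,y^*,z^*,\lambda^*,\gamma^*)$. The algorithm is given a number $M>0$ with $(\lambda^*,\gamma^*)\le M$. This is no restriction, because complementarity gives
\begin{gather*}
e^{\T}(\lambda^*+\gamma^*)=-(Hx^*+c)^{\T}x^*\le\|c\|_1,\\
\lambda^*+\gamma^*=|Hx^*+c|\le\|H\|_\infty+\|c\|_\infty,
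\end{gather*}
where $\|H\|_\infty$ is the largest absolute row sum. For $0<\delta\le1$ we define
\begin{equation}
s(\delta)=\#\{i:\ y_i^*+\lambda_i^*/M<\delta\}+\#\{i:\ z_i^*+\gamma_i^*/M<\delta\}.
\label{sdelta}
\end{equation}
For every $M$, this is at most the number of inputs within $\delta$ of saturation. A saturated input is not counted if its multiplier is at least $\delta M$.

\section{A Relaxed Central Path of Convex QP with Box Constraints}

The method has a parameter $K$ with $n^{1/3}\le K\le\sqrt{8n}$, which determines
\[
U=\frac{10K^3}{n},\qquad \rho=\frac{K^2}{20n},\qquad \alpha=\frac{\theta}{200K}.
\]
We call $K$ {\it admissible} if $s(n/K^3)\le K^2$. In Sections 4--6 we assume that $K$ is admissible and write $s=s(n/K^3)$. Section 7 shows how to find such a $K$. We will use the relations
\begin{equation}
U\ge10,\quad \rho\le\tfrac25,\quad \alpha U=\theta\rho,\quad
\alpha^2(s+2\rho n)\le\theta^2,\quad \alpha n^{1/3}\le\theta .
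\label{param}
\end{equation}

Introduce the scaled slacks and multipliers
\[
p=\frac U2\,(y,z)\in\R^{2n},\qquad \omega=\frac U{2M}\,(\lambda,\gamma)\in\R^{2n},
\]
and let ${\cal L}$ be the set of pairs $(p,\omega)$ that come from solutions of (\ref{linear}). It is an affine space of dimension $2n$. By (\ref{mono}), every element of its direction space ${\cal L}_0$ satisfies $\Delta p^{\T}\Delta\omega\ge0$. The vector $\nu=p^*+\omega^*$ satisfies $0\le\nu\le U$, and exactly $s$ of its components are smaller than $5$.

An {\it iterate} consists of $(p,\omega)\in{\cal L}$, a number $\mu>0$, a {\it momentum} $v\in\R^{2n}$ and a {\it reserve} $b\in\R^{2n}$. We put $\xi=p-\omega$ and write $\zeta,a,f,\psi$ for the vectors obtained by evaluating (\ref{functions}) at $(\xi_j,\mu)$. The {\it shift} $g$ and the {\it centering error} $r$ are defined by
\begin{equation}
g=f(1-\rho+v)+b,\qquad ar=\tfrac12(\zeta-p-\omega)-g.
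\label{gr}
\end{equation}
Equivalently,
\begin{equation}
p+g=\tfrac12(\zeta+\xi)-ar,\qquad \omega+g=\tfrac12(\zeta-\xi)-ar.
\label{shifted}
\end{equation}
Thus $r=0$ means that $p+g$ and $\omega+g$ are positive with product $\mu$. This is the central path equation after the inequalities have been relaxed to $p\ge-g$ and $\omega\ge-g$.

\begin{remark}
Suppose $v=b=r=0$. Then $p_j\omega_j\le\mu$ for every $j$, and $p_j\omega_j\le\rho\mu$ whenever $|\xi_j|\ge1$. The shift cancels all but the fraction $\rho$ of the barrier on constraints that look decided. This suggests an effective barrier parameter of order $s+\rho n=O(K^2)$. The Newton matrix nevertheless keeps the full barrier weight on every constraint. The momentum records how far the shift lags behind its ideal value.
\end{remark}

The neighborhood ${\cal N}$ consists of the iterates such that
\begin{equation}
b\ge0,\qquad \rho-1\le v\le1,\qquad |r|\le\hat r+4\alpha\theta\psi
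\label{nbhd}
\end{equation}
for some $\hat r\ge0$ with $\|\hat r\|_{3/2}\le16\theta^2$. In ${\cal N}$ we have $g\ge0$ and $|r|\le\hat r+\rho/2\le1/2$. So (\ref{shifted}) gives
\begin{equation}
p+g>0,\qquad\omega+g>0,\qquad (p+g)(\omega+g)\le\tfrac94\mu .
\label{interior}
\end{equation}
We measure the reserve by
\[
B_1=\frac{(U+\sqrt\mu)\|b\|_1}{\mu},\qquad B_2=\frac{\|b\|}{\sqrt\mu},\qquad
G=\frac{b^{\T}(p+\omega)}{\mu}.
\]
The next lemma is the only place where the optimal solution enters the analysis.

\begin{lemma}\label{distance}
Every iterate in ${\cal N}$ satisfies $p+\omega\ge-C\sqrt\mu-2b$ and
\[
\alpha^2\big(|G|+e^{\T}\psi\big)\le C\big(\theta+\theta\alpha\|v\|^2+\alpha^2B_1+\alpha^2B_2^2\big).
\]
\end{lemma}
\begin{proof} See Appendix A. \end{proof}

\section{A Path-Following Algorithm with Momentum}

For $q\in\R^{2n}$ consider the Newton system
\begin{equation}
(\Delta p,\Delta\omega)\in{\cal L}_0,\qquad
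(\zeta-\xi)\Delta p+(\zeta+\xi)\Delta\omega=2\zeta q,
\label{newton}
\end{equation}
and let $D[q]=(\Delta p-\Delta\omega)/\zeta$ be the relative displacement.

\begin{lemma}\label{system}
The system (\ref{newton}) has a unique solution. It satisfies
\begin{equation}
\Delta p\,\Delta\omega=-\mu D[q]^2+\xi D[q]\,q+q^2
\label{product}
\end{equation}
and $\|D[q]\|\le2\|q/a\|$.
\end{lemma}
\begin{proof}
Write $D=D[q]$. The last equation of (\ref{newton}) says that $\Delta p+\Delta\omega=\xi D+2q$. Hence $4\Delta p\,\Delta\omega=(\xi D+2q)^2-\zeta^2D^2$, which is (\ref{product}). Summing and using Lemma \ref{basic}(i), we get $\|D\|^2\le\|D\|\,\|q/a\|+\|q/a\|^2$, and the norm bound follows. In particular, the square system (\ref{newton}) has only the zero solution when $q=0$. \qed
\end{proof}

An iteration removes the centering error and releases part of the momentum and of the reserve. The motion that results becomes new momentum. Where positive momentum meets an increase of $|\xi_j|$, a second-order amount is moved from the momentum to the reserve. A superscript $+$ refers to the next iterate.

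\begin{algorithm}\label{mainAlgo} {\bf (Path-following with momentum)}\\*
Data: $H$, $c$, $M$, $K$, and an iterate in ${\cal N}$ with $r=b=0$ and $\|v\|\le1$.\\
{\bf for} iteration $k=0,1,2,\ldots$
\begin{itemize}
\item[] Step 1: Solve (\ref{newton}) for $q^c=ar$ and for $q^p=fv+2\alpha b$.
\item[] Step 2: Set $\tau=\theta/\big(2\max\{1,\|D[q^p]\|_3\}\big)$ and $\eta=\alpha\tau$. With $(\Delta p,\Delta\omega)$ the solution for $q=q^c+\tau q^p$, set
\[
(p^+,\omega^+)=(p+\Delta p,\ \omega+\Delta\omega),\qquad \mu^+=(1-\eta)\mu .
\]
\item[] Step 3: Set $f'=f(\xi^+,\mu)$, $\kappa=f/f'-1$, $d=2(1-\tau)v_+\kappa_+$, and
\begin{equation}
v'=(1-\tau)(1+\kappa)v+(1-\rho)\kappa-d .
\label{vprime}
\end{equation}
\item[] Step 4: With $f^+=f(\xi^+,\mu^+)$, set
\begin{equation}
b^+=(1-2\eta)b+f'd,\qquad v^+=\rho+(f'/f^+)(v'-\rho).
\label{bv}
\end{equation}
\end{itemize}
{\bf end (for)}
\end{algorithm}

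To analyze an iteration, put $h=D[q]/\tau$ and $u=\max\{|h|,|v|\}$. Put also $\beta=f^2/\mu$ and $\beta'=(f')^2/\mu$; their components lie in $(0,1]$. The {\it energy} $V$ and the {\it dissipation} $E$ are
\[
V=\tfrac12\sum_j(1+\beta_j)v_j^2,\qquad E=\sum_jE_j,\qquad
E_j=\min\{u_j^2,u_j^3\}+(\rho+\psi_j)u_j^2 .
\]
Note that $\|v\|^2/2\le V\le\|v\|^2$. An iteration is {\it regular} if it starts in ${\cal N}$ with $\|r\|\le\theta/8$. Section 6 shows that all iterations are regular.

\begin{lemma}\label{invariant}
A regular iteration ends in ${\cal N}$, and it satisfies
\begin{equation}
\|\tau h\|_3\le\theta,\qquad |\kappa|\le\tau|h|+2\tau^2h^2,\qquad \theta\le4\tau\sqrt{1+E}.
\label{step}
\end{equation}
\end{lemma}
\begin{proof} See Appendix A. \end{proof}

By the last inequality of (\ref{step}), a step can be short only if the dissipation is large. The following lemma shows that the dissipation is paid for by the energy.

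\begin{lemma}\label{coordinate}
In a regular iteration, for every $j$,
\[
(1+\beta_j')(v_j')^2\le(1+\beta_j)\big(v_j^2+\tau(h_j^2-v_j^2)\big)-\frac{\tau E_j}{500}.
\]
\end{lemma}
\begin{proof} See Appendix A. \end{proof}

The dissipation also controls what is moved to the reserve.

\begin{lemma}\label{reserve}
In a regular iteration, $\|d\|_1\le C\tau E/\rho$, $\|d\|\le C\tau E^{2/3}$, and
\[
B_1^+\le(1-\eta)B_1+CU\|d\|_1,\qquad B_2^+\le(1-\eta)B_2+C\|d\| .
\]
\end{lemma}
\begin{proof}
By (\ref{step}) and $|v|\le1$, we have $d_j\le C\tau|v_jh_j|\le C\tau\min\{u_j,u_j^2\}$. This minimum is at most $E_j/\rho$ and at most $E_j^{2/3}$. Since $\sum_jE_j^{4/3}\le E^{4/3}$, the bounds on $d$ follow. The other two bounds follow from (\ref{bv}), from $1-2\eta\le(1-\eta)^2$, and from $f'\le\min\{\mu,\sqrt\mu\}$. \qed
\end{proof}

These estimates combine into one inequality for the potential $Z=V-2\alpha G$.

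\begin{theorem}\label{onestep}
A regular iteration satisfies
\begin{align*}
Z^+\le Z&-\frac{\tau E}{1000}+3|r|^{\T}u+\frac{\|r\|^2}{\tau}\\
&+C\tau\Big(\theta(1+E)+\alpha^2|G^+|+\alpha B_2^+E^{2/3}\Big).
\end{align*}
\end{theorem}
\begin{proof}
The pair $(\Delta p-2\eta b,\ \Delta\omega-2\eta b)$ satisfies the last equation of (\ref{newton}) with $\tilde q=ar+\tau fv$ in place of $q$, and its relative displacement is still $\tau h$. The identity (\ref{product}) uses only that equation. Together with $\Delta p^{\T}\Delta\omega\ge0$ it gives
\[
0\le\sum_j\big(-\mu\tau^2h_j^2+\tau\xi_jh_j\tilde q_j+\tilde q_j^2\big)+2\eta\,b^{\T}(\Delta p+\Delta\omega).
\]
Divide by $\mu\tau$. Since $|\xi|f/\mu\le1-\beta$, the part of the $j$th summand that does not contain $r_j$ is at most
\[
\tau\big(-h_j^2+(1-\beta_j)|v_jh_j|+\beta_jv_j^2\big)\le\tfrac\tau2(1+\beta_j)(v_j^2-h_j^2).
\]
The rest of that summand is at most $|r_j|(|h_j|+2|v_j|)+r_j^2/\tau$. With $V'=\frac12\sum_j(1+\beta_j')(v_j')^2$, Lemma \ref{coordinate} now yields
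\begin{equation}
V'\le V-\frac{\tau E}{1000}+3|r|^{\T}u+\frac{\|r\|^2}{\tau}
+2\alpha\Big(\frac{b^{\T}(p^++\omega^+)}{\mu}-G\Big).
\label{e1}
\end{equation}

Next, Lemma \ref{basic}(iv) gives $|v^+-v'|\le2\eta(|v'|+\rho)$ and $\beta^+\le(1+2\eta)\beta'$. Also $|v'|\le Cu$, so that $\rho\|v'\|^2\le CE$. Using $\|v'\|_1\le\sqrt{2n}\,\|v'\|$ and (\ref{param}), we obtain
\begin{equation}
V^+-V'\le C\eta\big(\|v'\|^2+\rho\|v'\|_1+\eta\rho^2n\big)\le C\tau\theta(1+E).
\label{e2}
\end{equation}

Finally, by (\ref{bv}) and the first claim of Lemma \ref{distance} at the new iterate,
\begin{align*}
\frac{b^{\T}(p^++\omega^+)}{\mu}
&=\frac{(1-\eta)G^+-(f'd)^{\T}(p^++\omega^+)/\mu}{1-2\eta}\\
&\le G^++C\big(\eta|G^+|+\|d\|_1+B_2^+\|d\|\big).
\end{align*}
Insert this in (\ref{e1}), add (\ref{e2}), and use Lemma \ref{reserve} and $\alpha/\rho\le\theta$. \qed
\end{proof}

\section{Convergence Analysis}

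In this section a subscript $k$ on a scalar denotes its value in iteration $k$. In particular, $E_k$ is the total dissipation of that iteration. Define the running average
\[
\bar E_0=0,\qquad \bar E_{k+1}=(1-\eta_k)\bar E_k+\eta_kE_k .
\]
Dissipation fills the reserve, and the release of the reserve feeds the energy. This loop is stable because the feedback is only of order $\theta\bar E+\bar E^{4/3}$.

\begin{lemma}\label{induction}
Every iteration of Algorithm \ref{mainAlgo} is regular. For all $k$,
\begin{gather}
\alpha V_k+\bar E_k\le\sqrt\theta,\label{hyp}\\
\alpha^2B_{1,k}\le C\theta,\qquad \alpha^2|G_k|\le C\theta^{2/3},\label{sizes}\\
Z_{k+1}\le\min\{Z_k,(1-\eta_k)Z_k\}-\frac{\tau_kE_k}{2000}+C\theta^{2/3}\tau_k .\label{decay}
\end{gather}
\end{lemma}
\begin{proof}
Initially $G_0=0$ and $\alpha Z_0=\alpha V_0\le\theta$, so (\ref{hyp}) holds for $k=0$. Suppose that (\ref{hyp}) holds at $k$, and that all earlier iterations are regular and satisfy (\ref{decay}). Then iterate $k$ is in ${\cal N}$. We drop the index $k$.

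{\it Iteration $k$ is regular.} By Lemma \ref{reserve} and $\alpha U=\theta\rho$, each earlier iteration satisfies
\[
\alpha^2B_1^+\le(1-\eta)\alpha^2B_1+C\theta\eta E,\qquad
\alpha B_2^+\le(1-\eta)\alpha B_2+C\eta E^{2/3}.
\]
The reserve starts at zero and $t\mapsto t^{2/3}$ is concave. At iterate $k$ we therefore have
\[
\alpha^2B_1\le C\theta\bar E\le C\theta,\qquad \alpha B_2\le C\bar E^{2/3}\le C\theta^{1/3}.
\]
Lemma \ref{distance} now gives
\begin{equation}
\alpha^2\big(|G|+e^{\T}\psi\big)\le C\theta^{2/3},
\label{psibound}
\end{equation}
which proves (\ref{sizes}). Since $0\le\psi\le1$, (\ref{nbhd}) gives
\[
\|r\|\le16\theta^2+4\theta\alpha\sqrt{e^{\T}\psi}\le C\theta^{4/3}\le\theta/8 .
\]

{\it A rough bound at the next iterate.} By (\ref{step}) and H\"older's inequality, $\|\kappa\|\le Cn^{1/6}\theta$. Hence $\alpha\|\kappa\|^2\le C\theta^3$ by (\ref{param}). From $|v^+|\le C(|v|+|\kappa|+\eta\rho)$ we get $\alpha\|v^+\|^2\le C$. Moreover, $\|d\|_1\le\|v\|^2+\|\kappa\|^2$ and $\|d\|\le2\|\kappa\|$. Lemma \ref{reserve}, followed by Lemma \ref{distance}, yields
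\begin{equation}
\alpha^2B_1^+\le C\theta,\qquad\alpha B_2^+\le C\theta^{1/3},\qquad\alpha^2|G^+|\le C\theta^{2/3}.
\label{next}
\end{equation}

{\it The potential decreases.} We bound the error terms of Theorem \ref{onestep}. By H\"older's inequality, Lemma \ref{three}, (\ref{psibound}) and the last inequality of (\ref{step}),
\begin{align*}
\hat r^{\T}u&\le16\theta^2\sqrt{1+E}\le C\theta\tau(1+E),\\
\alpha\theta\,\psi^{\T}u&\le\theta\alpha\sqrt{e^{\T}\psi}\,\sqrt E\le C\theta^{1/3}\tau(\sqrt E+E),\\
\|r\|^2/\tau&\le C\theta^{8/3}/\tau\le C\theta^{2/3}\tau(1+E).
\end{align*}
Also $\alpha V\le(\alpha/\rho)E\le\theta E$, so that $\eta|Z|\le C\tau(\theta E+\theta^{2/3})$. With (\ref{next}), these estimates give
\[
Z^+\le Z-\eta|Z|-\frac{\tau E}{1000}
+C\tau\Big(\theta^{2/3}+\theta^{1/3}\big(E^{1/2}+E^{2/3}+E\big)\Big).
\]
For small $\theta$, Young's inequality bounds the last term by $\tau E/2000+C\theta^{2/3}\tau$. This proves (\ref{decay}) at $k$.

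{\it The induction closes.} By (\ref{decay}), the numbers $\Phi_i=\alpha Z_i+\bar E_i/2000$ satisfy $\Phi_{i+1}\le(1-\eta_i)\Phi_i+C\theta^{2/3}\eta_i$ for $i\le k$. As $\Phi_0\le\theta$, it follows that $\Phi_{k+1}\le C\theta^{2/3}$. By (\ref{next}),
\[
\alpha V_{k+1}+\bar E_{k+1}/2000=\Phi_{k+1}+2\alpha^2G_{k+1}\le C\theta^{2/3}.
\]
None of the constants depends on $k$. Since $2/3>1/2$, we obtain (\ref{hyp}) at $k+1$ when $\theta$ is small enough. \qed
\end{proof}

From here on $\theta$ is fixed, and the constants in $O(\cdot)$ are absolute.

\begin{theorem}\label{complexity}
Let $K$ be admissible. After $k$ iterations of Algorithm \ref{mainAlgo}, the iterate is in ${\cal N}$, its shift satisfies $\|g\|_\infty=O(K^2\mu_k)$, and
\[
k=O\Big(K\big(1+\log(\mu_0/\mu_k)\big)\Big).
\]
\end{theorem}
\begin{proof}
By (\ref{sizes}), $\|g\|_\infty\le2\mu+\|b\|_1\le\mu(2+B_1)=O(K^2\mu)$. Let $T=\sum_{i<k}\tau_i$. The update of $\mu$ gives $\alpha T\le\log(\mu_0/\mu_k)$. We have $Z_0\le1$ and $Z_k\ge-2\alpha|G_k|\ge-1/\alpha$. Summing (\ref{decay}) therefore gives $\sum_{i<k}\tau_iE_i=O(T+1/\alpha)$. By (\ref{step}),
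\[
k\le\frac4\theta\sum_{i<k}\tau_i(1+E_i)=O(T+1/\alpha),
\]
and $1/\alpha=O(K)$. \qed
\end{proof}

\section{Implementation Issues}

It remains to turn an iterate into a feasible point, to start the method, and to choose $K$. The box structure makes the first two tasks explicit.

\subsection{Termination criterion}

Let $(x,y,z,\lambda,\gamma)$ be the unscaled iterate. Put $\sigma_1=\|(y,z)_-\|_\infty$ and $\sigma_2=\|(\lambda,\gamma)_-\|_\infty$. The {\it repaired point} is
\begin{equation}
\tilde x=\frac{x}{1+\sigma_1},\qquad
\tilde\lambda=\frac{\lambda+\sigma_2e+\sigma_1c_-}{1+\sigma_1},\qquad
\tilde\gamma=\frac{\gamma+\sigma_2e+\sigma_1c_+}{1+\sigma_1},
\label{repair}
\end{equation}
with $\tilde y=e-\tilde x$ and $\tilde z=e+\tilde x$. We stop when its gap is at most $\epsilon$.

\begin{lemma}\label{rounding}
The repaired point is always feasible. Under the assumption of Theorem \ref{complexity}, its gap is $O\big((M+\|c\|)n^3\mu\big)$ whenever $\mu\le1$.
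\end{lemma}
\begin{proof}
Adding $\sigma_2e$ to both $\lambda$ and $\gamma$ preserves (\ref{linear}), makes the multipliers nonnegative, and raises the gap by $2n\sigma_2$. The point (\ref{repair}) is a convex combination of the result and of the feasible point $(0,e,e,c_-,c_+)$, whose gap is $\|c\|_1$. The weights make $\tilde y$ and $\tilde z$ nonnegative. By (\ref{mono}) the gap is a convex function on the solutions of (\ref{linear}). So the repaired gap is at most
\[
(y^{\T}\lambda+z^{\T}\gamma)_++2n\sigma_2+\sigma_1\|c\|_1 .
\]
By (\ref{interior}), $\sigma_1\le\|g\|_\infty$, $\sigma_2\le M\|g\|_\infty$, and $p_j\omega_j\le\max\{9\mu/4,\ g_j^2\}$. The claim follows from $y^{\T}\lambda+z^{\T}\gamma=4Mp^{\T}\omega/U^2$ and $\|g\|_\infty=O(n\mu)$. \qed
\end{proof}

\subsection{Initial point}

As in \cite{yang13}, we start at the center of the box with large multipliers. Put $a_0=U/(2\rho)$ and $t_0=\frac U2(1+\|c\|/M)$, and let
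\begin{equation}
\begin{gathered}
x=0,\qquad \lambda=(2M+\|c\|)e-c/2,\qquad\gamma=(2M+\|c\|)e+c/2,\\
\mu_0=a_0(a_0+t_0),\qquad b=0,\qquad v=\rho(1-a_0/a).
\end{gathered}
\label{initial}
\end{equation}

\begin{lemma}\label{start}
The iterate (\ref{initial}) lies in ${\cal N}$, with $r=0$, $\|v\|\le1$ and $\mu_0=O\big(n(1+\|c\|/M)\big)$.
\end{lemma}
\begin{proof}
The equations (\ref{linear}) hold, and $\min\{p,\omega\}=p=\rho a_0e$. For the two constraints on $x_i$ we have $|\xi_j|=t_0\mp Uc_i/(4M)\ge1$. Hence $f=a$, and $ar=a-\rho a_0-a(1-\rho+v)=0$.

The function $\mu_0/a(t,\mu_0)=a(t,\mu_0)+|t|$ is $1$-Lipschitz in $|t|$, and $a(t_0,\mu_0)=a_0$. Therefore
\[
|v_j|\le\frac{\rho U|c_i|}{4Mt_0}=\frac{\rho|c_i|}{2(M+\|c\|)},
\]
so $\|v\|\le\rho\le1-\rho$. Finally, $a_0$ and $U$ are $O(\sqrt n)$. \qed
\end{proof}

\subsection{The linear system}

Split $(\zeta-\xi)/(\zeta+\xi)=(w^1,w^2)$ and $2\zeta q/(\zeta+\xi)=(l^1,l^2)$ into blocks of length $n$. Eliminating $\Delta p$ and $\Delta\omega$ from (\ref{newton}) leaves the positive definite system
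\[
\big(H+M\,\diag(w^1+w^2)\big)\Delta x=\frac{2M}{U}(l^2-l^1).
\]
An iteration, including the stopping test, costs one factorization, two solves with this matrix, and $O(n)$ further operations. For (\ref{lqr}), the system is an unconstrained linear quadratic problem with modified input weights. A Riccati recursion solves it in time linear in $N$ \cite{rwr98}.

\subsection{The complete algorithm}

The steps of Algorithm \ref{mainAlgo} are well defined whether or not $K$ is admissible, and the stopping test is valid in either case. So $K$ can be found by doubling. Below, $C_*$ is a sufficiently large absolute constant and $L$ is given in (\ref{bound}).

\begin{algorithm}\label{complete} {\bf (Complete algorithm)}\\*
Data: $H$, $c$, $M$, $\epsilon>0$.\\
{\bf for} $K=n^{1/3},\ 2n^{1/3},\ 4n^{1/3},\ldots$
\begin{itemize}
\item[] Step 1: Form the initial iterate (\ref{initial}).
\item[] Step 2: Run Algorithm \ref{mainAlgo} for at most $\lceil C_*KL\rceil$ iterations. As soon as the repaired point (\ref{repair}) has gap at most $\epsilon$, return it and stop.
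\end{itemize}
{\bf end (for)}
\end{algorithm}

\begin{theorem}\label{final}
Let $H$ be positive semidefinite, and let $s(\delta)$ be defined by (\ref{sdelta}) for any KKT point of (\ref{QP}) whose multipliers are at most $M$. Algorithm \ref{complete} returns a feasible point with duality gap at most $\epsilon$. For every $\delta\in(0,1]$, its total number of iterations is
\[
O\Big(\big(\sqrt{s(\delta)}+(n/\delta)^{1/3}\big)L\Big).
\]
\end{theorem}
\begin{proof}
Every $K\ge\sqrt{2n}$ satisfies $s(n/K^3)\le K^2$. So does every $K\ge K_\delta:=\max\{\sqrt{s(\delta)},(n/\delta)^{1/3}\}$, because then $n/K^3\le\delta$ and $s(\cdot)$ is nondecreasing. Hence the first admissible value in the doubling sequence is at most $\min\{\sqrt{8n},2K_\delta\}$.

For this value of $K$, Lemmas \ref{rounding} and \ref{start} show that the test is passed once $\log(\mu_0/\mu)$ exceeds a constant multiple of $L$. By Theorem \ref{complexity} this takes at most $C_*KL$ iterations. The budgets of the earlier runs are bounded by a geometric series. \qed
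\end{proof}

\begin{remark}
Take $M=1+\|c\|_1$, $\delta=1$ and $\epsilon\le1$. Theorem \ref{final} then gives $O\big(\sqrt n\log(n(2+\|c\|)/\epsilon)\big)$ iterations for every instance. This is the bound that \cite{yang13} provides for reducing the gap from its initial value $8n(1+\|c\|^2)$ to $\epsilon$.
\end{remark}

\section{Examples}

We first consider designs in which few inputs come close to their limits. No information on the multipliers is needed here.

\begin{corollary}
If at most $S$ components of $x^*$ exceed $1-\delta$ in absolute value, then Algorithm \ref{complete} takes $O\big((\sqrt S+(n/\delta)^{1/3})L\big)$ iterations. In particular, it solves the LQR problem (\ref{lqr}) in
\[
O\Big(\big(\sqrt{J^*/\lambda_{\min}(R)}+(Nm)^{1/3}\big)L\Big)
\]
iterations.
\end{corollary}
\begin{proof}
We have $s(\delta)\le S$. For (\ref{lqr}), $J^*\ge\frac12\lambda_{\min}(R)\|x^*\|^2$, so $s(1/2)\le4\|x^*\|^2\le8J^*/\lambda_{\min}(R)$. \qed
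\end{proof}

Theorem \ref{final} also covers heavy saturation, provided that the constraints do not accumulate at the border between active and inactive. Suppose that $s(\delta)\le\phi n\delta$ at $\delta=(\phi^3n)^{-1/5}$, for some $\phi\ge1$. Then both terms of the bound are at most $\phi^{1/5}n^{2/5}$. The next result shows that this situation is typical, however small the least eigenvalue of $H$ may be.

\begin{corollary}
Let $H$ be positive definite with $\|H\|_\infty\le1$. Let the $c_i$ be independent random variables in $[-1,1]$ with densities at most $\phi$, where $\phi\ge1$. For $M=2$ and $\epsilon\le1$, the expected number of iterations of Algorithm \ref{complete} is $O\big(\phi^{1/5}n^{2/5}\log(2n/\epsilon)\big)$.
\end{corollary}
\begin{proof}
The value $M=2$ is valid by Section 3. Fix $i$ and condition on the other entries of $c$. For $t\in\R$, set $x_i=t$, omit the term $c_it$, and let $F(t)$ be the minimum of the objective over the other variables in their box. Then $F$ is convex, and $F(t)-H_{ii}t^2/2$ is concave because it is a minimum of affine functions. So $F$ is differentiable, and $F'$ is nondecreasing and $1$-Lipschitz. Freezing the other variables at $x^*$ gives a quadratic that touches $F$ from above at $x_i^*$. Hence $F'(x_i^*)=(Hx^*)_i$.

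If $y_i^*+\lambda_i^*/2<\delta\le1$, then $\gamma_i^*=0$ and
\[
c_i+F'(1)=F'(1)-F'(x_i^*)-\lambda_i^*\in(-2\delta,\delta).
\]
As $F$ does not depend on $c_i$, this event has probability at most $3\phi\delta$. The lower bounds are treated in the same way, so the expectation of $s(\delta)$ is at most $6\phi n\delta$. Apply Theorem \ref{final} with $\delta=(\phi^3n)^{-1/5}$, and then Jensen's inequality. \qed
\end{proof}

\section{Conclusions}

For convex quadratic programs with box constraints, only the nearly degenerate constraints need to be charged at the square-root rate. Those with margin at least $\delta$ cost $(n/\delta)^{1/3}$ altogether. The resulting bound contains the $O(\sqrt n\log(1/\epsilon))$ bound of \cite{yang13}, uses Newton systems of the same form, and lowers the exponent to $2/5$ or $1/3$ on the classes of Section 8. The contribution is theoretical: the constants have not been optimized, and the algorithm has not been tested numerically.

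\section{Appendix A: Proofs of Technical Lemmas}

\noindent{\it Proof of Lemma \ref{basic}:}\\
Part (i) follows from $a(a+|t|)=\mu$, $f(f+\max\{|t|,1\})=\mu$ and $\zeta=2a+|t|$. Differentiation gives
\[
\frac{\partial a}{\partial|t|}=-\frac a\zeta,\qquad
\frac{\partial a}{\partial\mu}=\frac1\zeta,\qquad
\Big|\frac{\partial\zeta}{\partial t}\Big|\le1,\qquad
\frac{\partial^2\zeta}{\partial t^2}=\frac{4\mu}{\zeta^3}.
\]
Part (ii) is trivial for $|t|\ge1$. Let $|t|<1$ and $\zeta_1=\sqrt{1+4\mu}$. Then $a-f$ is the integral of $a/\zeta$ over $[|t|,1]$, and on this interval $\mu/\zeta_1^2\le a/\zeta\le1/2$. Moreover,
\[
\mu\,\partial_\mu(a-f)=\frac\mu\zeta-\frac\mu{\zeta_1}
=\frac\mu\zeta\cdot\frac{1-t^2}{\zeta_1(\zeta+\zeta_1)}\in[0,2a\psi].
\]
For (iii), we have $\zeta(\bar t,\mu)\ge\zeta(t,\mu)-|\bar t-t|$ for $\bar t$ between $t$ and $t'$. The functions $\log a$ and $\log f$ have slope at most $1/\zeta$ in absolute value, so they change by at most $-\log(1-\sigma)$. The Taylor remainder of $\zeta$ is nonnegative and at most $16\sigma^2\mu/\zeta\le16\sigma^2a$. Part (iv) holds because $\partial\log a/\partial\log\mu=\mu/(a\zeta)\in[0,1]$. \qed

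\bigskip
\noindent{\it Proof of Lemma \ref{distance}:}\\
Let $\ell=\min\{p,\omega\}$, so that $p+\omega=|\xi|+2\ell$. By (\ref{gr}),
\[
\ell=\ell_1+\ell_2-b,\qquad \ell_1=(a-f)(1-r),\qquad \ell_2=f(\rho-v-r).
\]
Thus $|\ell|\le C\sqrt\mu+b$. This proves the first claim and shows that
\begin{equation}
|G|\le b^{\T}|\xi|/\mu+CB_1+2B_2^2 .
\label{Gbound}
\end{equation}
By complementarity, $\xi^*=p^*-\omega^*$ satisfies $|\xi^*|=\nu$. Hence
\begin{align*}
4(p-p^*)(\omega-\omega^*)&=(|\xi|+2\ell-\nu)^2-(\xi-\xi^*)^2\\
&\le(|\xi|+2\ell-\nu)^2-(|\xi|-\nu)^2=4\ell(\ell+|\xi|-\nu).
\end{align*}
The components on the left have a nonnegative sum by (\ref{mono}). Since $\ell^2\le3(\ell_1^2+\ell_2^2+b^2)$, we get
\begin{equation}
0\le e^{\T}\Big[\ell_1(3\ell_1+|\xi|-\nu)+\ell_2(3\ell_2+|\xi|-\nu)+3b^2-b|\xi|+Ub\Big].
\label{three-terms}
\end{equation}
We estimate one component at a time and omit its index.

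The term $\ell_1$ vanishes unless $|\xi|<1$, and $\mu\psi/8\le\ell_1\le3/4$ by Lemma \ref{basic}(ii). If $\nu\ge5$, the first term of (\ref{three-terms}) is therefore at most $-\ell_1\le-\mu\psi/8$. For each of the other $s$ components, $\ell_1\le3a/2$ and Lemma \ref{basic}(i) bound this term by $9\mu\le10\mu-\mu\psi/8$.

For the second term put $\bar v=|v|+\hat r$. Then $\bar v\le2$ and $|v+r|\le\bar v+\rho/2$. Since $f^2$, $f|\xi|$ and $f$ are all at most $\mu$,
\begin{gather*}
3\ell_2^2+\ell_2|\xi|\le C\mu(\rho+\bar v)\le C\mu(\rho+\bar v^2/\rho),\\
-\ell_2\nu\le f\nu(\bar v-\rho/2)\le\mu U\bar v^2/(2\rho).
\end{gather*}
Summing, and using $\|\bar v\|^2\le2\|v\|^2+1$, we find
\[
\frac{b^{\T}|\xi|}{\mu}+\frac{e^{\T}\psi}{8}
\le C\Big(s+\rho n+\frac U\rho(1+\|v\|^2)+B_1+B_2^2\Big).
\]
Multiply by $\alpha^2$, and apply (\ref{param}) and (\ref{Gbound}). \qed

\bigskip
\noindent{\it Proof of Lemma \ref{invariant}:}\\
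By Lemma \ref{system}, $\|D[q^c]\|_3\le2\|r\|\le\theta/4$. Also $\|\tau D[q^p]\|_3\le\theta/2$, with equality unless $\tau=\theta/2$. Hence $\|\tau h\|_3\le\theta$, and either $\tau=\theta/2$ or $\tau\|h\|_3\ge\theta/4$. Lemma \ref{three} gives the last inequality of (\ref{step}). The bound on $\kappa$ is Lemma \ref{basic}(iii) with $\sigma=\tau|h_j|$.

Clearly $b^+\ge0$. Consider one component of $v'$. If $v>0$ and $\kappa>0$, then
\[
v'=(1-\tau)(1-\kappa)v+(1-\rho)\kappa\in[0,\ 1-\tau(1-\kappa)].
\]
Otherwise $d=0$, and
\[
1-\rho+v'=(1+\kappa)\big(1-\rho+(1-\tau)v\big)\ge(1+\kappa)\tau(1-\rho)\ge\tau/4 .
\]
In that case $v'\le1-\tau$ if $\kappa\le0$, and $v'\le\kappa\le1/2$ if $v\le0<\kappa$. So we always have $\rho-1+\tau/4\le v'\le1-\tau/4$. By Lemma \ref{basic}(iv), $|v^+-v'|\le2\eta\le\tau/4$. Thus $\rho-1\le v^+\le1$.

It remains to bound $r^+$. Let $\zeta'$ and $a'$ be evaluated at $(\xi^+,\mu)$. By (\ref{vprime}) and (\ref{bv}),
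\[
f'(1-\rho+v')+b^+=g-\tau q^p,\qquad g^+=g-\tau q^p+f^+-f'.
\]
Furthermore, $\Delta p+\Delta\omega=\tau\xi h+2ar+2\tau q^p$ and $\zeta^+-\zeta'=2(a^+-a')$. Substitution in (\ref{gr}) gives
\[
a^+r^+=\tfrac12(\zeta'-\zeta-\tau\xi h)+(a^+-f^+)-(a'-f').
\]
By Lemma \ref{basic}(iii) and (iv), the first term lies between $0$ and $8\tau^2h^2a\le16\tau^2h^2a^+$. By Lemma \ref{basic}(ii) and (iv), the rest has absolute value at most $2a'\psi^+\eta/(1-\eta)\le4\eta a^+\psi^+$. So $|r^+|\le16\tau^2h^2+4\alpha\theta\psi^+$, and $\|16\tau^2h^2\|_{3/2}=16\|\tau h\|_3^2\le16\theta^2$. \qed

\bigskip
\noindent{\it Proof of Lemma \ref{coordinate}:}\\
We omit the index $j$, so that $E$ stands for $E_j$. The constants in $O(\cdot)$ do not depend on $\theta$. Since $\tau\le\theta$ and $\tau u\le\theta$,
\begin{equation}
\tau^2u^3\le\theta\tau\min\{u^2,u^3\}\le\theta\tau E .
\label{small}
\end{equation}
Put $\hat h=(1-\rho)\,{\rm sign}(\kappa)\min\{|\kappa|/\tau,|h|\}$. By (\ref{step}),
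\[
|\hat h|\le(1-\rho)|h|,\qquad \tau|\hat h|\le|\kappa|\le2\tau u,\qquad
(1-\rho)\kappa=\tau\hat h+O(\tau^2u^2).
\]
Let $w=(1-\tau)v+\tau\hat h$. Then $w=v+O(\tau u)$ and
\[
w^2=(1-\tau)v^2+\tau\hat h^2-\tau(1-\tau)(v-\hat h)^2 .
\]
By (\ref{vprime}), $v'=w+(v\kappa-2v_+\kappa_+)+O(\tau^2u^2)$. As $|v|\le\min\{1,u\}$, squaring gives
\[
(v')^2=w^2+2v(v\kappa-2v_+\kappa_+)+O(\tau^2u^3).
\]
The middle term equals $2v^2|\kappa|$ if $v<0<\kappa$, and it equals $-2v^2|\kappa|$ otherwise. Since $\beta'=\beta/(1+\kappa)^2$ and $\beta\le1$, the ratio $\Lambda=(1+\beta')/(1+\beta)$ is at most $1+\kappa_-+O(\kappa^2)$. Consequently
\[
\Lambda(v')^2\le w^2-v^2|\kappa|+O(\tau^2u^3)+
\begin{cases}3v^2\kappa&\mbox{if }v<0<\kappa,\\ 0&\mbox{otherwise.}\end{cases}
\]
If $v<0<\kappa$, then $|v|\le1-\rho$ and $\hat h\ge0$, so
\[
3v^2\kappa\le3\tau|v|\hat h+O(\tau^2u^3)\le\tfrac34\tau(v-\hat h)^2+O(\tau^2u^3).
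\]
Using $\tau\le1/8$, we obtain in all cases
\begin{equation}
\Lambda(v')^2\le v^2+\tau(h^2-v^2)-\tau\Gamma+O(\tau^2u^3),
\label{Gamma}
\end{equation}
where $\Gamma=(h^2-\hat h^2)+\frac18(v-\hat h)^2+v^2|\hat h|$ is a sum of three nonnegative terms.

We claim that $\Gamma\ge E/384$. If $|\hat h|\le u/2$, then $\Gamma\ge u^2/32$, because $u$ equals $|h|$ or $|v|$. If $|\hat h|>u/2$ and $|v|\le u/4$, then $\Gamma\ge u^2/128$. In both cases the claim follows from $E\le3u^2$.

In the remaining case $|\hat h|>u/2$ and $|v|>u/4$. Since $h^2-\hat h^2\ge\rho h^2$, we have $\Gamma\ge\rho u^2/4+u^3/32$. Here $\kappa\ne0$. As $f$ is constant on $[-1,1]$, either $\psi=0$ or $|\xi|<1<|\xi^+|$. In the latter situation,
\[
\psi\le\frac{|\xi^+-\xi|}{1+\mu}=\frac{\zeta\tau|h|}{1+\mu}\le2\tau u\le u .
\]
Thus $E\le2u^3+\rho u^2\le64\Gamma$, which proves the claim.

By (\ref{small}), the last two terms of (\ref{Gamma}) add up to at most $-\tau E/500$ when $\theta$ is small. Multiplying by $1+\beta\ge1$ completes the proof. \qed

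\end{document}
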